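# When Is Implicit Maximum Likelihood Exactly Maximum Likelihood?

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit maximum likelihood estimation (IMLE) minimizes the expected squared distance $\rho(x)$ from each data example $x$ to the nearest of $m$ model samples. We ask for which models this is exactly maximum likelihood at a fixed $m\ge2$. We show that a density is a non-increasing function of its own $\rho$ if and only if it is spherically symmetric and unimodal. On a location family, IMLE is maximum likelihood if and only if the density is proportional to $e^{-\beta\rho}$. Such a density exists for every $m$ and every dimension $d$, is never Gaussian, and is unique up to translation and scale when $d\ge C(\log m)^{11}$. Once the scale is also estimated, the equivalence fails for every positive smooth shape, even with weights on the examples.

## 1 Introduction

Many generative models are easy to sample from but have no tractable density. Li & Malik (2018) proposed to train them by pulling the nearest of $m$ samples towards each data example, and their method now underlies competitive image generators (Vashist & Li, 2026). Its name comes from an argument that, for finite $m$ and under some conditions, it returns the maximum likelihood estimate.

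For $m=1$ and a location family, the estimator simply matches the sample mean. Asking when this is maximum likelihood is the question that led Gauss to the normal distribution. We ask the same question for $m\ge2$: **which models make the name literally true?**

### 1.1 Challenges in Relating Distance to Likelihood

Li & Malik (2018) state sufficient conditions for equivalence, with weights that depend on the fitted density. They do not identify the models that satisfy them, and their proof uses an identity between distance and density that we examine in Section 5.1. Aghabozorgi et al. (2023) weaken the conditions by generalizing the objective.

Other work fixes the data distribution and studies the best distribution to sample from, which is the random quantization problem (Graf & Luschgy, 2000; Pronzato & Zhigljavsky, 2026). The optimum is known to distort densities, mode weights and spread (Thiede & Brahma, 2019; Bennett, 2026; Song & Lee, 2026). These results show that the two estimators can differ. We know of no characterization of the models on which they agree.

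Characterizations in the style of Gauss reduce the agreement of two estimators to a linear relation between their estimating functions (Azzalini & Genton, 2007; Duerinckx et al., 2014). We begin the same way. Classically, one function is known and integrating it gives the density. Here both depend on the unknown density, so the relation is a nonlinear, nonlocal equation.

To analyze it we use Alexandrov's method of moving planes, as developed for differential equations by Gidas et al. (1979) and for integral equations by Chen et al. (2006). The closest rigidity results we know characterize balls through convolution potentials (Reichel, 2009; Bucur & Fragalà, 2021). Our potential has degree $m$ in the density and grows at infinity. We replace the maximum principle by a coupling of random signs, which also works at infinity.

### 1.2 Our Contribution

We determine when the expected nearest-sample distance is a monotone proxy for density, with no smoothness assumptions. We then characterize the location families on which IMLE is maximum likelihood, construct one for every $m$ and $d$, and prove uniqueness in high dimension. Finally, we show that a scale parameter always destroys the equivalence, and we extend the characterization to a class of models with any number of parameters. All results hold at finite $m$.

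### 1.3 Organization

Section 2 introduces self-consistent densities and our notion of equivalence, which Section 3 justifies. Section 4 states the theorems, Section 5 discusses their consequences and limits, and Section 6 concludes. The proofs are in the appendix.

## 2 Self-Consistent Densities

### 2.1 Intuition

Both objectives are sums over the data, so the simplest way for them to agree is for the expected distance to be an affine function of the log-density. This requirement is circular. The density determines the samples, the samples determine the distance, and the distance must give back the density. We are therefore looking for a fixed point.

### 2.2 Definition

Fix $m\ge2$ and $d\ge1$. For a density $f$ on $\mathbb R^d$ with finite second moment and i.i.d. samples $Y_1,\dots,Y_m\sim f$, let
$$\rho_f(x)=\mathbb E\min_{j\le m}\|Y_j-x\|^2 .$$
We call $f$ *regular* if it is also positive and $C^1$. We call it *self-consistent* with parameter $\beta>0$ if
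$$f(x)\propto\exp(-\beta\rho_f(x)).\tag{1}$$

For a model $\{p_\theta\}$, write $\rho_\theta=\rho_{p_\theta}$ and $\ell_\theta=-\log p_\theta$. IMLE minimizes $\sum_i\rho_\theta(x_i)$, and maximum likelihood minimizes $\sum_i\ell_\theta(x_i)$.

Let $w_\theta(x)>0$ be weights, continuous in $x$. We say that IMLE *matches* maximum likelihood if, for every $\theta$ and every finite dataset (repetitions allowed),
$$\sum_{i=1}^n\nabla_\theta\ell_\theta(x_i)=0\quad\Longrightarrow\quad\sum_{i=1}^nw_\theta(x_i)\nabla_\theta\rho_\theta(x_i)=0.\tag{2}$$
Ordinary IMLE has *unit weights*. The theorem of Li & Malik (2018) uses *density weights*, $w_\theta(x)=w(p_\theta(x))$. We allow any positive continuous function $w$ on $(0,\infty)$.

## 3 Why the Likelihood Equations

Condition (2) concerns all roots of the likelihood equations and datasets of all sizes. One might prefer to consider only global maxima, or only small datasets. For location families, neither choice leads to new examples.

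**Proposition 1.** *Let $f=e^{-\ell}$ be regular and $p_\theta(x)=f(x-\theta)$.*

*(a) Suppose that $f$ is $C^2$ and vanishes at infinity, and that $|\ell(Y)|$, $\|\nabla\ell(Y)\|^2$ and $\sup_{\|\mu\|\le1}\|\nabla^2\ell(Y-\mu)\|$ are integrable for $Y\sim f$. If (2) holds with density weights whenever $\theta$ is the unique global maximizer of the likelihood, then it always holds.*

*(b) Suppose that, on datasets of at most three examples, every stationary point of the unweighted IMLE objective solves the likelihood equations. Then $f$ is self-consistent.*

## 4 Analysis

Suppose the density on one side of a hyperplane dominates its mirror image. Then points on the heavy side are closer to the samples than their mirror images are. If density is a non-increasing function of distance, this in turn makes that side heavy. The domination sustains itself, and we can slide the hyperplane until the two sides are equal. Doing so in every direction gives the first result.

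**Theorem 1.** *Let $f$ be a density with finite second moment. Then $f=G(\rho_f)$ almost everywhere for some non-increasing $G$ if and only if $f$ is almost everywhere a non-increasing function of the distance to some point. In that case, $\rho_f$ is a strictly increasing function of that distance.*

The second result answers Gauss's question for IMLE.

**Theorem 2.** *Let $p_\theta(x)=f(x-\theta)$ with $f$ regular.*

*(a) If IMLE matches maximum likelihood with some density weights, then $f$ is a strictly decreasing function of the distance to some point.*

*(b) IMLE matches maximum likelihood with unit weights if and only if $f$ is self-consistent. The two objectives then agree up to a positive factor and an additive constant.*

*(c) For every $m$, $d$ and $\beta$, there is a log-concave self-consistent density. Every self-consistent density with mean zero is spherically symmetric and satisfies*
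$$\log f(x)=-\beta(\|x\|-L)^2+O(1),\qquad L=\mathbb E\max_{j\le m}(Y_j)_1>0.$$
*In particular, none is Gaussian.*

*(d) There is an absolute constant $C$ such that, if $d\ge C(\log m)^{11}$, the self-consistent density with parameter $\beta$ is unique up to translation.*

Changing $\beta$ only rescales the density. Note the contrast with $m=1$, where every Gaussian location family works, whatever its covariance. A second sample rules out all of them and forces isotropy.

The third result concerns models with more parameters.

**Theorem 3.** *(a) Let $p_{\mu,\sigma}(x)=\sigma^{-d}f((x-\mu)/\sigma)$ with $f$ regular. There are no weights $w_\theta(x)$ with which IMLE matches maximum likelihood.*

*(b) Let $p_\theta(x)=f_\eta(x-\mu)$, where $\theta=(\mu,\eta)$, $\mu\in\mathbb R^d$, and $\eta$ ranges over a connected open subset of $\mathbb R^k$, $k\ge1$. Assume the following:*

- *Each $f_\eta$ is regular. Both $\ell_\theta(x)$ and $\rho_\theta(x)$ are $C^2$ in $\theta$, with $\theta$-gradients continuous in $x$.*
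- *At every $\theta$, the $d+k$ scores $\partial\ell_\theta/\partial\theta_i$ have mean zero and are linearly independent.*
- *For a dense set of $\theta$, multiples of the identity are the only matrices $Q$ such that $x\mapsto\nabla^2_\theta\ell_\theta(x)(Qu,v)-\nabla^2_\theta\ell_\theta(x)(u,Qv)$ lies in the span of the scores for all $u,v$.*

*If IMLE matches maximum likelihood with unit weights, then all $f_\eta$ are self-consistent with the same $\beta$. If $d\ge C(\log m)^{11}$, IMLE with unit weights matches maximum likelihood on no such model.*

The first two conditions in (b) are standard regularity assumptions. The third involves only the likelihood. It says that the parameters interact, and it excludes exponential families and products of independent blocks.

For an example, take an equal mixture of two unit Gaussians with means $\mu_1\ne\mu_2$. Let $\pi(x)$ be the posterior probability of the first component, and let $\alpha_u(x)=\langle u_1,x-\mu_1\rangle-\langle u_2,x-\mu_2\rangle$. Up to sign, the scores are $\pi(x)(x-\mu_1)$ and $(1-\pi(x))(x-\mu_2)$, and
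$$\nabla_\theta^2\ell(u,v)=\pi\langle u_1,v_1\rangle+(1-\pi)\langle u_2,v_2\rangle-\pi(1-\pi)\alpha_u\alpha_v .$$
The three coefficients are linearly independent over the polynomials, so $Q$ must be symmetric for each of the three forms. The first two make $Q$ block diagonal. The third, with $v$ chosen so that $\alpha_v\equiv1$, gives $\alpha_{Qu}=c\,\alpha_u$ for a constant $c$. Hence $Q=cI$, and the third condition holds.

## 5 Discussion

### 5.1 What Becomes of the Original Equivalence Argument?

Li & Malik (2018) define $\Psi(z)$ as the smallest value of $\rho_\theta(0)$ subject to $p_\theta(0)=z$, and show that it is strictly decreasing. The last step of their proof replaces $\Psi(p_\theta(x_i))$ by $\rho_\theta(x_i)$, although the definition gives only an inequality.

Their models are closed under translation, so equality for all $\theta$ means that $\rho_\theta=\Psi(p_\theta)$ everywhere. By Theorem 1, this forces every member of the model to be spherical and unimodal. Theorem 2(a) shows that, for location families, no other proof and no other density weights can avoid this restriction.

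### 5.2 Does a Large Number of Samples Help?

At a continuity point where $f>0$, the classical nearest-neighbour asymptotics give $m^{2/d}\rho_f(x)\to c_df(x)^{-2/d}$. So in the limit, distance is a decreasing function of density for every positive continuous $f$. Theorem 1 shows that this relation is never exact at finite $m$ outside the spherical unimodal case. Our results concern exact equivalence, and do not bear on the sample quality that IMLE achieves.

### 5.3 What Remains Open?

We have not proved uniqueness when $d<C(\log m)^{11}$, and we have not optimized the exponent. Nor have we classified the models that violate the third condition of Theorem 3(b), apart from location and location–scale families.

For such models a weaker statement still follows. Freezing all parameters except the location leaves a location family. By Theorem 2(a), an equivalence with density weights can survive this freezing only if every member is spherical and unimodal.

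## 6 Conclusion

For every number of samples there is a model on which IMLE is exactly maximum likelihood: the location family of a density that is the Gibbs distribution of its own nearest-sample distance. These densities play the role for IMLE that the normal distribution plays for least squares. They are necessarily spherical and unimodal, and the equivalence is lost when their scale is estimated too.

## 7 Appendix

The proofs rest on six lemmas. For a density $f$ with finite second moment, write $\rho=\rho_f$ and
$$\psi(x)=\mathbb E\max_j\big(\langle x,Y_j\rangle-\tfrac12\|Y_j\|^2\big),\qquad h(x)=\mathbb E\max_j\langle x,Y_j\rangle,\qquad L=\max_{\|e\|=1}h(e).$$
Then $\rho(x)=\|x\|^2-2\psi(x)$.

**Lemma 1.** *The function $\psi$ is convex and $C^1$, with $\|\nabla\psi\|\le L$, and $\psi-h$ is bounded. For $x\ne0$, $h$ is $C^1$ near $x$ and $h(x)+h(-x)>0$. If $t_n\to\infty$ and $x_n/t_n\to x\ne0$, then $\nabla\psi(x_n)\to\nabla h(x)$.*

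*Proof.* Both functions are expected maxima of affine functions. For fixed $x$ (nonzero in the case of $h$), the maximizing index is almost surely unique. By dominated convergence, each gradient is the expectation of the maximizing sample, and is continuous. In particular, $\langle e,\nabla\psi\rangle\le h(e)$.

Dividing the terms of the first maximum at $x_n$ by $t_n$ shows that its maximizer eventually equals that of the second at $x$. This gives the limit. Finally, $0\le h-\psi\le\frac12\mathbb E\max_j\|Y_j\|^2$, and $h(x)+h(-x)$ is the expected range of $m\ge2$ i.i.d. continuous variables. ∎

Fix a unit vector $e$. For $\lambda\in\mathbb R$, $z\perp e$ and $t\ge0$, put $x^\pm=z+(\lambda\pm t)e$ and
$$B_\lambda(z,t)=\frac12\int_{-1}^1\big\langle e,\nabla\psi(z+(\lambda+st)e)\big\rangle\,ds,\qquad S(\lambda)=\sup_{z,t}B_\lambda(z,t).$$
Integrating $\nabla\rho$ from $x^-$ to $x^+$ gives
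$$\rho(x^+)-\rho(x^-)=4t\,\big(\lambda-B_\lambda(z,t)\big).\tag{3}$$

**Lemma 2.** *The function $S$ is bounded and continuous. If, for a given $\lambda$, $f(x^+)\le f(x^-)$ for almost all $(z,t)$, with strict inequality on a set of positive measure, then $S(\lambda)<\lambda$.*

*Proof.* Compactify the half-space of pairs $(z,t)$ by adding a point at infinity for each unit direction $(z,t)$. At that point, set $B_\lambda=\frac12\int_{-1}^1\langle e,\nabla h(z+ste)\rangle\,ds$. By Lemma 1 and bounded convergence, the extension is bounded and jointly continuous in $\lambda$ and the point. So $S$ is bounded and continuous, and the supremum is attained on the compactification.

For the second claim, translate so that $\lambda=0$. It suffices to show that $B_0<0$ at every point of the compactification. Write $Y_j=Z_j+\epsilon_jT_je$ with $Z_j\perp e$, $T_j>0$ and $\epsilon_j=\pm1$. Conditionally on all pairs $(Z_j,T_j)$, the signs are independent, and $\epsilon_j=1$ with some probability $\pi_j\le\frac12$. With positive probability, all $\pi_j<\frac12$.

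Put $a_j=\langle z,Z_j\rangle-\frac12\|Y_j\|^2$ at a finite point, and $a_j=\langle z,Z_j\rangle$ at a point at infinity. Neither depends on the signs. In both cases $B_0=\mathbb E D(\epsilon)$, where for $t>0$,
$$D(\epsilon)=\frac1{2t}\Big[\max_j(a_j+t\epsilon_jT_j)-\max_j(a_j-t\epsilon_jT_j)\Big].$$
For $t=0$, $D(\epsilon)=\epsilon_JT_J$, where $J$ is the almost surely unique maximizer of $a_j$.

In every case, $D$ is odd and non-decreasing in each sign, and $D(1,\dots,1)>0$. Couple each $\epsilon_j$, independently, with a fair sign $\epsilon_j'\ge\epsilon_j$. Then $D(\epsilon')\ge D(\epsilon)$, and $D(\epsilon')$ has conditional mean zero. With conditional probability $\prod_j(\frac12-\pi_j)$, all $\epsilon'_j=1$ and all $\epsilon_j=-1$. Therefore
$$B_0\le-2\,\mathbb E\Big[D(1,\dots,1)\prod_j(\tfrac12-\pi_j)\Big]<0.\qquad∎$$

The next lemma is a version of the classical linearity step in Gauss's characterization.

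**Lemma 3.** *Let $s,g:\mathbb R^d\to\mathbb R^K$ be continuous, and suppose that no $u\ne0$ satisfies $\langle u,s\rangle\ge0$ everywhere. If $\sum_is(x_i)=0$ implies $\sum_ig(x_i)=0$ for every finite dataset, then $g=As$ for some matrix $A$.*

*Proof.* By separation, there are points $z_1,\dots,z_N$ such that $0$ is interior to the convex hull of the $s(z_i)$. So there are strictly positive probability vectors $\alpha$ with $\sum_i\alpha_is(z_i)=0$. Fix one. For $v$ near $0$, choose probability vectors $\alpha(v)$, affine in $v$, with $\alpha(0)=\alpha$ and $\sum_i\alpha_i(v)s(z_i)=v$.

Consider the step function on $[0,n]$ that takes the values $z_i$ on consecutive intervals of lengths $n\alpha_i(v)$. Let $x_j(v)$ be its average over $[j-1,j]$. These points are continuous in $v$, and uniformly in $v$,
$$\frac1n\sum_js(x_j(v))=v+O(1/n),\qquad\frac1n\sum_jg(x_j(v))=\sum_i\alpha_i(v)g(z_i)+O(1/n).$$
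By Brouwer's theorem, for large $n$ the first sum vanishes at some $v_n=O(1/n)$. Then so does the second. Letting $n\to\infty$ gives $\sum_i\alpha_ig(z_i)=0$.

Such vectors $\alpha$ span the space of linear relations among the $s(z_i)$. Hence $g(z_i)=As(z_i)$ for a unique $A$. Adding an arbitrary point to the list and repeating the argument proves the claim. ∎

**Lemma 4.** *If $u$ is a $C^1$ function and $\nabla u=N\nabla\rho$ for a constant matrix $N$, then $N$ is a multiple of the identity.*

*Proof.* As $t\to\infty$, the gradient fields $N\nabla\rho(tx)/t$ converge uniformly to $2Nx$, so $N$ is symmetric. Hence $N\nabla\psi(tx)$ is also a gradient field. It converges boundedly to $N\nabla h(x)$ for $x\neq0$, so the limit is curl-free as a distribution. In an orthonormal eigenbasis of $N$, with eigenvalues $n_i$, this reads $(n_i-n_j)\partial_i\partial_jh=0$.

Suppose that $N$ has an eigenspace $E\ne\mathbb R^d$. All mixed derivatives between $E$ and $E^\perp$ vanish, so $h(x+y)=h(x)+h(y)$ for $x\in E$ and $y\in E^\perp$. Take both nonzero. Differentiability of $h$ at $x$ in the direction $y$ gives $h(y)+h(-y)=0$, contradicting Lemma 1. ∎

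For a Lipschitz function $\phi$ on $[0,\infty)$, let $f_\phi(x)\propto\exp(-\frac12\|x\|^2+\phi(\|x\|))$. For $Y\sim f_\phi$, the radius $R=\|Y\|$ is independent of the first coordinate $\omega$ of $Y/R$. The function $\psi$ of $f_\phi$ is radial, with profile
$$\psi_\phi(r)=\mathbb E\max_j\big(r\omega_jR_j-\tfrac12R_j^2\big).$$
Let $\gamma$ be the expected maximum of $m$ independent standard normals, and set
$$\kappa=\mathbb E\max_j(\omega_j)_+<1,\qquad L_0=\gamma/(1-\kappa).$$

**Lemma 5.** *Let $\phi$ be non-decreasing and $\Lambda$-Lipschitz. Then $R$ can be coupled with the norm $\chi$ of a standard Gaussian vector in $\mathbb R^d$ so that $\chi\le R\le\chi+\Lambda$. The constant $L$ of $f_\phi$ is at most $\gamma+\kappa\Lambda$.*

*Proof.* The density ratio of $R$ to $\chi$ is proportional to $e^{\phi(r)}$. That of $\chi+\Lambda$ to $R$ is proportional to $(1-\Lambda/r)^{d-1}e^{\Lambda r-\phi(r)}\mathbf 1_{r>\Lambda}$. Both are non-decreasing, so the quantile coupling works. Then
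$$\max_j\omega_jR_j\le\max_j\omega_j\chi_j+\Lambda\max_j(\omega_j)_+,$$
and the $\omega_j\chi_j$ are independent standard normals. ∎

**Lemma 6.** *Let $\xi_1,\dots,\xi_m$ be i.i.d., and let $V_j=V(\xi_j)$, $M=\max_jV_j$ and $q=4+\log m$. For $1\le k\le\min(3,m)$, mean-zero functions $\sigma_1,\dots,\sigma_k$ and $v\in\mathbb R$,*
$$\frac{m!}{(m-k)!}\,\Big|\mathbb E\Big[M\prod_{i\le k}\sigma_i(\xi_i)\Big]\Big|\le12\mathrm e^4\,\|V_1-v\|_{q}\prod_{i\le k}\|\sigma_i(\xi_1)\|_{q},$$
*where $\|\cdot\|_q$ is the $L^q$ norm.*

*Proof.* Let $W=\max_j|V_j-v|\prod_i\max_j|\sigma_i(\xi_j)|$. Taking a maximum over $m$ copies increases an $L^q$ norm by a factor of at most $m^{1/q}\le\mathrm e$. By Hölder's inequality, it suffices to bound the left side by $2\,k!\,\mathbb EW$. If $k=m$, this follows on replacing $M$ by $M-v$.

Otherwise, put $M'=\max_{j>k}V_j$. By inclusion–exclusion,
$$M=M'+\sum_{\emptyset\ne I\subseteq[k]}(-1)^{|I|-1}\big(\min_{i\in I}V_i-M'\big)_+ .$$
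Every term except the one with $I=[k]$ is independent of some $\xi_i$ with $i\le k$, and so contributes zero. The remaining term contributes at most $2\,\mathbb E[W;\ \min_{i\le k}V_i>M']$ in absolute value. By symmetry, this is at most $2\binom mk^{-1}\mathbb EW$. ∎

### Proof of Theorem 1

Suppose that $f=G(\rho)$, and put the mean of $f$ at the origin. Fix $e$. Since $S$ is bounded and continuous, the equation $S(\lambda)=\lambda$ has a largest root $\lambda_0$, and $S(\lambda)\le\lambda$ for all $\lambda\ge\lambda_0$. By (3), $\rho(x^+)\ge\rho(x^-)$ for these $\lambda$, and so $f(x^+)\le f(x^-)$ almost everywhere.

At $\lambda_0$, Lemma 2 forces equality almost everywhere. So $f$ is symmetric about the hyperplane $\langle x,e\rangle=\lambda_0$. This hyperplane must contain the mean, which gives $\lambda_0=0$.

Since $e$ was arbitrary and reflections generate the orthogonal group, $\rho$ is radial. Taking $z=0$ and $\lambda\ge0$ in (3) shows that it is non-decreasing in the radius. Hence $G(\rho)$ is radial and non-increasing.

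Conversely, let $f$ be radial and non-increasing about the origin. The hypothesis of Lemma 2 holds for every $\lambda>0$, because $f$ cannot be symmetric about a hyperplane that misses its mean. By (3), $\rho$ is strictly increasing in the radius, so $f$ is a non-increasing function of $\rho$. ∎

### Proof of Theorem 2

**Parts (a) and (b).** Let $\ell=-\log f$. At $\theta=0$, the gradients in (2) are $-\nabla\ell$ and $-\nabla\rho$. A positive integrable function cannot be monotone along all lines in a given direction. So Lemma 3 applies and gives
$$w(f)\nabla\rho=A\nabla\ell.$$
The values $\nabla\rho(x)=2x+O(1)$ span $\mathbb R^d$, so $A$ is invertible.

Choose $H$ with $H'(t)=-1/(tw(t))$. Then $\nabla(H\circ f)=A^{-1}\nabla\rho$, and Lemma 4 gives $H(f)=\beta\rho+c$ with $\beta\ne0$. If $\beta<0$, then $f\ge f(0)$ outside a compact set, which is impossible. So $f$ is a strictly decreasing function of $\rho$, and Theorem 1 gives (a).

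For unit weights we may take $H=-\log$, which gives (1). Conversely, (1) gives $\ell_\theta=\beta\rho_\theta+c$ for all $\theta$. This proves (b).

**Part (c).** Dilating $f$ by $\sigma$ replaces $\beta$ by $\beta/\sigma^2$, so assume from now on that $\beta=\frac12$. Put $\mathcal T\phi=\psi_\phi-\psi_\phi(0)$. If $\mathcal T\phi=\phi$, then $f_\phi$ is self-consistent.

Let $\mathcal C$ be the set of non-decreasing $L_0$-Lipschitz functions $\phi$ with $\phi(0)=0$ for which $f_\phi$ is log-concave. It contains $0$, is convex, and is compact under locally uniform convergence. By dominated convergence, $\mathcal T$ is continuous on $\mathcal C$. By Lemmas 1 and 5, $\mathcal T\phi$ is non-decreasing and Lipschitz with constant $\gamma+\kappa L_0=L_0$.

To see that $\mathcal T\phi\in\mathcal C$, it remains to check that $\rho_f$ is convex when $f$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $(x,r)\mapsto\Pr(\|Y-x\|\le r)$ is log-concave. Its superlevel set at $u\in(0,1)$ is the epigraph of the $u$-quantile $\tau_u(x)$ of $\|Y-x\|$. Thus $\tau_u$ is convex and non-negative, and so
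$$\rho_f(x)=\int_0^1\tau_u(x)^2\,m(1-u)^{m-1}\,du$$
is convex. The Schauder–Tychonoff theorem now gives a fixed point in $\mathcal C$.

Next, let $f$ be any self-consistent density with mean zero. It is radial by Theorem 1, so $h(x)=L\|x\|$. Lemma 1 gives $L>0$ and $\rho=(\|x\|-L)^2+O(1)$, which completes (c). Moreover, $f=f_\phi$ for a non-decreasing $L$-Lipschitz function $\phi=\mathcal T\phi$. Lemma 5 then gives $L\le\gamma+\kappa L$, that is, $L\le L_0$.

**Part (d).** We show that the difference between two solutions is nearly an infinitesimal dilation, and that $\mathcal T$ strongly damps dilations.

Let $q=4+\log m$ and $r_0=\sqrt d$. We may assume that $d\ge C_0q^{11}$ for a large absolute constant $C_0$. The symbol $\lesssim$ hides absolute constants that do not depend on $C_0$.

Let $\phi_0,\phi_1$ be the fixed points associated with two self-consistent densities of mean zero. For $t\in[0,1]$, put $\phi_t=(1-t)\phi_0+t\phi_1$ and $\psi_t=\psi_{\phi_t}$, and let $\nu_t$ be the law of $R$ under $f_{\phi_t}$.

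*Step 1: moments.* Standard sub-Gaussian bounds give $\gamma\lesssim\sqrt q$ and $\kappa\lesssim\sqrt{q/d}$, so $L_0\lesssim\sqrt q$. By Lemma 5 and the moments of $\chi$, under every $\nu_t$,
$$\|R-r_0\|_{4q}\lesssim\sqrt q,\qquad\|R/r_0\|_{4q}+\|r_0/R\|_{4q}\lesssim1.\tag{4}$$
Define the seminorm $[g]=\sup_t\inf_c\|g-c\|_{L^q(\nu_t)}$, and let $\iota(r)=r$. Taylor's theorem at $r_0$, Hölder's inequality and (4) give
$$|g'(r)|\le b\,(1+r_0/r)\ \ \forall r>0\quad\Longrightarrow\quad[g]\lesssim b\sqrt q,\tag{5}$$
$$|g''(r)|\le b\,r^{-1}(1+r_0/r)\ \ \forall r>0\quad\Longrightarrow\quad[g-g'(r_0)\iota]\lesssim bq/r_0.\tag{6}$$

*Step 2: smoothing.* Let $\xi_j=(\zeta_j,R_j)$, with $\zeta_j=r\omega_j$ and $R_j\sim\nu_t$. Let $V_j=\zeta_jR_j-R_j^2/2$ and $M=\max_jV_j$, so that $\psi_t(r)=\mathbb EM$. Define the linear operator
$$K_tg(r)=\mathbb E\Big[M\sum_j\big(g(R_j)-\mathbb Eg(R_j)\big)\Big].$$
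We claim that, for $k=1,2$ and $r>0$,
$$|\psi_t^{(k)}(r)|\lesssim q^{k+1/2}r^{1-k}(1+r_0/r),\qquad|(K_tg)^{(k)}(r)|\lesssim q^{k+1/2}r^{1-k}(1+r_0/r)\,[g].\tag{7}$$

The variable $r$ enters only through the density of $\zeta_j$, namely $\pi_r(\zeta)\propto r^{-1}(1-\zeta^2/r^2)_+^{(d-3)/2}$. This density is compactly supported and $C^2$ in $r$. Put $U=(d-3)\omega^2/(1-\omega^2)$. Direct differentiation gives
$$r\,\partial_r\pi_r/\pi_r=U-1,\qquad|r^2\partial_r^2\pi_r/\pi_r|\lesssim(1+U)^2 .$$
The ratio $\omega^2/(1-\omega^2)$ is a quotient of independent chi-squared variables with $1$ and $d-1$ degrees of freedom, so $\|U\|_{2q}\lesssim q$. Thus $\partial_r^k\pi_r/\pi_r$ has mean zero and $L^q$ norm $\lesssim(q/r)^k$. Also, (4) and $\|\omega\|_q\lesssim\sqrt{q/d}$ give $\|V_1+d/2\|_q\lesssim\sqrt q\,(r+r_0)$.

Now differentiate $\prod_j\pi_r(\zeta_j)$ under the integral, and group factors with the same index $j$. Since $\zeta_j$ and $R_j$ are independent, each group has mean zero, and its norm is the product of the norms of its factors. By symmetry, we obtain a bounded number of expressions of the form in Lemma 6, each with at most three groups. This proves (7).

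*Step 3: the difference is nearly linear.* Let $g=\phi_1-\phi_0$ and $a=g'(r_0)$. The seminorm $[g]$ is finite because $g$ is Lipschitz. We have $\partial_t\psi_t=K_tg$, and $\psi_i-\phi_i$ is constant for $i=0,1$. Hence
$$g^{(k)}=\int_0^1(K_tg)^{(k)}\,dt,\qquad k=1,2.\tag{8}$$
By (6), (7) and (8), $[g-a\iota]\lesssim q^{7/2}[g]/r_0$. For large $C_0$, this gives $[g-a\iota]\le[g]/2$. So $[g]\le2|a|[\iota]\lesssim|a|\sqrt q$, and therefore
$$[g-a\iota]\lesssim q^4|a|/r_0.\tag{9}$$

*Step 4: comparison with a dilation.* For $R\sim\nu_t$, the derivative of the log-density of $\lambda R$ with respect to $\lambda$, at $\lambda=1$, is
$$s_t(r)=r^2-r\phi_t'(r)-d.$$
Replacing each $R_j$ by $\lambda R_j$ turns $\psi_t(r)$ into $\lambda^2\psi_t(r/\lambda)$. Hence $K_ts_t=2\psi_t-r\psi_t'$, and (7) gives $|(K_ts_t)'(r_0)|\lesssim q^{5/2}$.

Up to a constant, $\phi_t$ is a convex combination of $\psi_0$ and $\psi_1$. So (7) gives $|(r\phi_t')'|\lesssim q^{5/2}(1+r_0/r)$, and (5) gives $[r\phi_t']\lesssim q^3$. Since $s_t-2r_0\iota=(r-r_0)^2-r\phi_t'-2d$, it follows that $[s_t-2r_0\iota]\lesssim q^3$. Together with (9), this yields
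$$\Big[g-\frac a{2r_0}s_t\Big]\lesssim\frac{q^4|a|}{r_0}.$$
Insert this decomposition into (8), with $k=1$ and $r=r_0$, and apply (7) to the remainder:
$$|a|\lesssim\frac{q^{5/2}+q^{11/2}}{r_0}\,|a|.$$
For large $C_0$, this forces $a=0$. Then $[g]=0$, so $g$ is constant and the two densities coincide. ∎

### Proof of Theorem 3

**Part (a).** Suppose that (2) holds at $(\mu,\sigma)=(0,1)$ with weight $w(x)$. Up to sign, the two gradients are
$$s=\big(\nabla\ell,\ \langle x,\nabla\ell\rangle-d\big),\qquad\Gamma=\big(\nabla\rho,\ \langle x,\nabla\rho\rangle-2\rho\big).$$

We first check the hypothesis of Lemma 3. Suppose that $\langle(v,c),s\rangle\ge0$ everywhere, with $(v,c)\neq0$. The case $c=0$ was excluded above. If $c\ne0$, then $t\mapsto t^df(te-v/c)$ is positive and monotone on $(0,\infty)$ for every unit vector $e$. Its integral against $dt/t$ diverges, which contradicts the integrability of $f$. So Lemma 3 gives $w\Gamma=As$.

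The last entry of $\Gamma$ equals $4\psi-2\langle x,\nabla\psi\rangle$. By Lemma 1 and the identity $\langle e,\nabla h(e)\rangle=h(e)$,
$$\Gamma(te)/(2t)\to(e,h(e))\qquad\text{as }t\to\infty .$$
These limits span $\mathbb R^{d+1}$ because $h(e)+h(-e)>0$. Hence $A$ is invertible. Write the first $d$ rows of $A^{-1}$ as $(N\ \ b)$, with $b\in\mathbb R^d$, and put
$$J(e)=\langle e,Ne\rangle+h(e)\langle e,b\rangle,\qquad y(t)=t\,\frac{d}{dt}\ell(te).$$
The first $d$ entries of $s=wA^{-1}\Gamma$ and its last entry give, respectively,
$$y(t)=2t^2w(te)\,\big(J(e)+o(1)\big),\qquad y(t)-d=t\,w(te)\,O(1).$$

If $J(e)\ne0$, then $(y-d)/y\to0$, so $y\to d$ and $f(te)=t^{-d+o(1)}$. Then $\int^\infty t^{d+1}f(te)\,dt=\infty$. Since $f$ has finite second moment, $J$ vanishes for almost every $e$, and by continuity for every $e$.

Now $J(e)-J(-e)=(h(e)+h(-e))\langle e,b\rangle$, so $b=0$. It follows that $N$ is antisymmetric, and so $\nabla\ell=wN\nabla\rho$ is orthogonal to $\nabla\rho$ everywhere. Thus $f$ is constant along solutions of
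$$\dot x=-\nabla\rho(x)=-2x+2\nabla\psi(x).$$
From every starting point, a solution exists for all positive times by Peano's theorem, and it enters the closed ball of radius $L+1$. So $f$ is bounded below on $\mathbb R^d$ by its positive minimum on that ball, which is impossible.

**Part (b).** The scores have mean zero and are linearly independent, so Lemma 3 gives $\nabla_\theta\rho_\theta=A(\theta)\nabla_\theta\ell_\theta$. Evaluating at $d+k$ points where the score vectors form a basis shows that $A$ is $C^1$.

We use the symmetry of second derivatives, as in Osband's principle (Fissler & Ziegel, 2016). With $Q=A^\top$, we have $\partial_u\rho=\partial_{Qu}\ell$ for every direction $u$ in parameter space. The identity $\partial_v\partial_u\rho=\partial_u\partial_v\rho$ shows that $\nabla_\theta^2\ell(Qu,v)-\nabla_\theta^2\ell(u,Qv)$ lies in the span of the scores. By the third condition and continuity, $A(\theta)=a(\theta)I$.

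The same identity now reads $(\partial_va)\,\partial_u\ell=(\partial_ua)\,\partial_v\ell$. Since the scores are independent and $d+k\ge2$, $a$ is constant. Hence $\rho_\theta(x)-a\ell_\theta(x)$ does not depend on $\theta$. It is a function of $(x-\mu,\eta)$, so it does not depend on $x$ either. Because $\rho_\theta\to\infty$ at infinity and $p_\theta$ is integrable, $a>0$. So every $f_\eta$ satisfies (1) with $\beta=1/a$.

If $d\ge C(\log m)^{11}$, Theorem 2(d) makes every $p_\theta$ a translate of a single regular density. For suitable points $x_i$, the map $\theta\mapsto(\ell_\theta(x_i))_{i\le d+k}$ has an invertible Jacobian somewhere, so its image has positive measure in $\mathbb R^{d+k}$. But this image lies in a $C^1$ image of $\mathbb R^d$, which has measure zero. ∎

### Proof of Proposition 1

**Part (a).** For a dataset $D$, write $\mathcal L_D(\mu)=\sum_{x\in D}\ell(x-\mu)$. Let $D_0$ be a large i.i.d. sample from $f$. Integration by parts identifies $\mathbb E\nabla^2\ell(Y)$ with the Fisher information, which is positive definite. For small $\varepsilon>0$, the following therefore hold almost surely once the sample is large enough:

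- By the uniform law of large numbers, $\mathcal L_{D_0}$ is strongly convex on the ball $\|\mu\|\le\varepsilon$.
- By the consistency theorem of Wald (1949), $\inf_{\|\mu\|\ge\varepsilon}\mathcal L_{D_0}(\mu)>\mathcal L_{D_0}(0)$. The theorem applies because $f$ is continuous and vanishes at infinity, and $\mathbb E|\ell(Y)|<\infty$.

Given $\theta$, a translate of such a sample, again called $D_0$, thus satisfies, for some $c>0$,
$$\mathcal L_{D_0}(\mu)-\mathcal L_{D_0}(\theta)\ge c\min(\|\mu-\theta\|^2,1)\quad\text{for all }\mu.$$

Let $\theta$ solve the likelihood equations for $D$. Since $\ell$ is $C^2$ and bounded below, $\mathcal L_D(\mu)-\mathcal L_D(\theta)\ge-c'\min(\|\mu-\theta\|^2,1)$ for some $c'$. So $\theta$ is the unique maximum likelihood estimate both for $D_0$ and for $D$ together with sufficiently many copies of $D_0$. The conclusion of (2) holds for these two datasets, and by subtraction it holds for $D$.

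**Part (b).** We follow the classical argument. By Brouwer's theorem, $x=v/2+\nabla\psi(x)$ has a solution for every $v$. So $\nabla\rho$ is onto, and $\nabla\rho(x)=v$ implies $\|x\|\le\|v\|/2+L$.

Datasets of two examples now show that $\nabla\ell=N(\nabla\rho)$ for a well-defined, odd and locally bounded map $N$. Datasets of three examples show that $N$ is additive, and hence linear. Lemma 4 gives $\ell=\beta\rho+c$, and the integrability of $f$ forces $\beta>0$. ∎
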